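# The Approximability of Metric MAP Estimation on Lattices with Comparable Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum a posteriori (MAP) estimation for a random field whose $n$ variables form a cubic lattice of fixed dimension $D\ge2$. The unary potentials are arbitrary non-negative numbers. The pairwise potentials are multiples of an arbitrary metric on $h$ labels, with weights between $1$ and $\kappa$. Both $h$ and the metric are part of the input.

For every $\delta\in(0,1]$ we construct a linear programming relaxation of size $(nh)^{O((\kappa/\delta)^{D-1})}$ with multiplicative bound
$$1+\delta\,(\log_2 nh)^{(D-2)/(D-1)}.$$
For bounded $\kappa$, this gives a polynomial time approximation scheme for all metrics in two dimensions, and a bound of $O(\sqrt{\log nh})$ in three.

We also prove two lower bounds, both for unit weights. First, the linear, quadratic and conic relaxations compared by Kumar, Kolmogorov and Torr have worst-case gap $\Omega(\log nh)$, as does every fixed level of the Lasserre hierarchy. Second, under the Gap Exponential Time Hypothesis, any algorithm achieving our bound needs time $(nh)^{\Omega(1/\delta^{D-1})}$ for small $\delta$.

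## 1 Introduction

Stereo, restoration and segmentation are often solved by minimizing the energy of a conditional random field (CRF) with one variable for each pixel or voxel [5]. Kumar, Kolmogorov and Torr [18] compared the convex relaxations proposed for this task. They showed that the standard linear programming (LP) relaxation dominates a large class of quadratic programming (QP) and second order cone programming (SOCP) relaxations. They then strengthened it with cone constraints on cycles and cliques, and asked which cone constraints are best for a given family of potentials.

We determine how much can be gained by strengthening the relaxation when the potentials are metric, the graph is a lattice and the weights are comparable. In the worst case, cone constraints of their form gain only a constant factor. Linear constraints adapted to the metric gain much more. Under a standard hypothesis, they gain as much as any polynomial time algorithm can.

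### 1.1 Lattice CRFs

Write $[t]=\{0,\dots,t-1\}$. The variables are indexed by $V=[t]^D$, where $t\ge2$ and $n=t^D$. The edge set $\mathcal E$ consists of the pairs $(a,b)$ for which $b-a$ is a standard basis vector. The label set $\mathcal L$ has $h\ge2$ elements and carries a metric $d$. The *energy* and the *variation* of a labelling $f:V\to\mathcal L$ are
$$Q(f)=\sum_{a\in V}\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}\theta_{ab}(f(a),f(b)),\qquad T(f)=\sum_{(a,b)\in\mathcal E}d(f(a),f(b)).$$
We call $d(f(a),f(b))$ the *length* of the edge $(a,b)$. MAP estimation is the minimization of $Q$.

A *metric CRF with weight ratio $\kappa$* satisfies
$$\theta_a\ge0,\qquad\theta_{ab}(i,j)=w(a,b)\,d(i,j),\qquad 1\le w(a,b)\le\kappa .$$
The Potts and truncated linear models are examples.

Throughout, $\ell=\log_2(nh)$. Hidden constants may depend on the dimension, and running times count arithmetic operations.

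### 1.2 Linear Programming Relaxation

The relaxation called LP-S in [18] has a distribution $y_a$ on $\mathcal L$ for each variable. For each edge it has a distribution $y_{ab}$ on $\mathcal L^2$ with marginals $y_a$ and $y_b$. We define $Q(y)$ and $T(y)$ by replacing each term above with its expectation. LP-S minimizes $Q(y)$.

**Known bounds on general graphs:**

- LP-S has multiplicative bound $O(\log h)$ for every metric [6, 12, 17].
- It has bound $2$ for the Potts model, $2+\sqrt2$ for the truncated linear model, and $O(\sqrt M)$ for the quadratic model truncated at $M$ [6, 17].
- No polynomial time algorithm has a constant bound for all metrics, unless P = NP [7].

### 1.3 Conic Relaxations

Level $r$ of the Lasserre hierarchy [19] uses a linear functional $\tilde E$ on the span of those functions of $f$ that depend on at most $2r$ variables. It requires $\tilde E[1]=1$, and $\tilde E[p^2]\ge0$ whenever $p$ is a sum of functions of at most $r$ variables. It minimizes $\tilde E[Q]$.

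For $r\ge3$ the functional gives consistent distributions on all triples of variables. These imply the constraints of LP-S and the cycle inequalities [3]. The functional also satisfies the semidefinite (SDP) constraint, from which every cone constraint in [18] is derived. Level 3 is therefore at least as tight as each of LP-S, QP-RL, SOCP-MS, SOCP-C, SOCP-Q and the SDP relaxation of [18].

### 1.4 Decomposition Methods

Cutting a planar CRF into simple pieces gives approximation schemes for maximizing a non-negative score [13, 16]. The error is a fraction of the total range of the potentials, which can be far larger than the minimum energy. For arbitrary potentials, minimizing the energy of a planar CRF with three labels is exp-APX-complete [21].

The closest methods to ours are Arora's random dissection with portals [2], and embeddings of planar graphs into graphs of small treewidth [9]. Le [20] recently obtained treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$. In both methods a boundary carries about $\varepsilon^{-1}\log n$ portals. Recording a label at each portal takes $h^{O(\varepsilon^{-1}\log n)}$ states, which is not polynomial when $h$ grows. Our main task is to remove this cost without any assumption on the metric.

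## 2 Comparing Relaxations

Following [18], a relaxation *dominates* another if its optimal value is at least as large for all potentials. The *gap* of a relaxation on a CRF is the minimum energy divided by the optimal value of the relaxation. An algorithm or rounding scheme has *multiplicative bound* $\rho$ if the expected energy of its output is at most $\rho$ times the minimum.

To compare a relaxation with arbitrary algorithms, we use the following hypothesis [11, 22]. The restriction on occurrences loses nothing, by the linear size reduction of [24].

**Gap Exponential Time Hypothesis (Gap-ETH):** There are constants $\gamma>0$ and $B$ for which no algorithm solves the following problem in time $O(2^{\gamma\nu})$. The input is a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses, in which each variable occurs in at most $B$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\nu$ clauses.

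### 2.1 Our Results

In section 3 we prove a coding theorem. For any metric, there are small dictionaries of arrays that approximate every labelling at all dyadic scales, with total error proportional to its variation.

In section 4 we use these dictionaries to define a relaxation LP-D with a parameter $k$ (the letter stands for dictionary). It dominates LP-S and has size $2^{O(k^{D-1}+\ell)}$. On metric CRFs with weight ratio $\kappa$, its multiplicative bound is $1+O(\kappa\ell/k)$.

In section 5 we show that level $r$ of the Lasserre hierarchy has worst-case gap $1+\Omega(\ell/r^{1/(D-1)})$. In section 6 we show that, under Gap-ETH, the tradeoff achieved by LP-D is optimal for bounded $\kappa$. For metric CRFs with bounded $\kappa$, the worst-case picture is as follows.

| | $D=2$ | $D=3$ |
|---|---|---|
| Gap of the relaxations in [18] | $\Omega(\ell)$ | $\Omega(\ell)$ |
| Bound of LP-D | $1+\delta$ | $1+\delta\sqrt\ell$ |
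| Size of LP-D | $(nh)^{O(1/\delta)}$ | $(nh)^{O(1/\delta^2)}$ |
| Time needed for this bound (Gap-ETH, small $\delta$) | $(nh)^{\Omega(1/\delta)}$ | $(nh)^{\Omega(1/\delta^2)}$ |

Several ingredients are borrowed:

- The shifted dissection, and charging errors to its cutting lines, are due to Arora [2].
- The telescoping sum of logarithms of ball sizes is from Fakcharoenphol, Rao and Talwar [12].
- Coding by pruned trees is familiar from wavelet compression [8].
- Laying out formulas in a $D$-dimensional grid follows Marx and Sidiropoulos [23].
- Adding losses over the scales of a grid goes back to Alon, Karp, Peleg and West [1].

## 3 Dictionaries for Labellings

In this section $m\ge1$ is fixed, and $N\ge2$ and $k$ are powers of two. For $W=1,2,4,\dots,N$, the cube $[N]^m$ splits into *dyadic cubes* of side $W$. We identify each of them with $[W]^m$, and write $W(J)$ for the side of $J$.

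Given sets $\mathcal D_W$ of arrays $[W]^m\to\mathcal L$, define
$$\operatorname{err}(f,J)=\min_{g\in\mathcal D_{W(J)}}\sum_{x\in J}d(f(x),g(x)).$$

**Theorem 1:** For every metric on $h$ labels there are dictionaries $\mathcal D_W$, containing all constant arrays, such that every $f:[N]^m\to\mathcal L$ satisfies
$$\sum_{J\text{ dyadic}}\frac{\operatorname{err}(f,J)}{W(J)}=O\!\left(\frac{\log Nh}{k}\right)T(f).\tag{1}$$
Their size and construction time are $2^{O(k^m+\log Nh)}$.

**Proof:** If $k>Nh$, take all arrays. So assume $k\le Nh$.

Fix a number $\Delta>0$, to be chosen at the end, and put
$$S=\log_2(kN^m)=O(\log Nh),\qquad r_0=2^{-S}\Delta .$$
The *scales* are the numbers $r_0,2r_0,\dots,\Delta$. Let $b(z,r)$ be the number of labels within distance $r$ of $z$.

For each scale $r$, scan the labels in non-increasing order of $b(\cdot,3r)$. Retain a label if its ball of radius $3r$ is disjoint from the balls of those already retained. Call the resulting set $\mathcal N_r$. Every label $z$ then has a representative $q_r(z)\in\mathcal N_r$ with
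$$d(z,q_r(z))\le6r,\qquad b(q_r(z),3r)\ge b(z,3r).\tag{2}$$

We first describe a single row of length $W$, given three reference labels $z_1,z_2,z_3$. Let $k'=\min(k,W)$. A *sketch* consists of a scale $r^+$ and an ordered rooted tree with at most $11k$ nodes, subject to the following rules.

- Exactly $k'$ leaves are *markers*. Every other node carries a label, and the root carries $z_2$.
- A non-marker node at depth $j\ge1$ has scale $r=2^{1-j}r^+\ge r_0$. It is either *copied* or *coded*.
- A copied node carries $z_1$, $z_2$ or $z_3$.
- A coded node carries some $q\in\mathcal N_r$ within distance $20r$ of its parent's label $z$. Its *price* is $\log_2\big(b(z,23r)/b(q,3r)\big)$, which is non-negative.
- The prices sum to at most $3k$.

To obtain a word of length $W$, read the markers from left to right and repeat the label of each marker's parent $W/k'$ times. Let $\mathcal R_W(z_1,z_2,z_3)$ be the set of words obtained in this way. It contains the constant word $z_2$.

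The next two lemmas show that this set is small and that it approximates rows well.

**Lemma 3.1:** $|\mathcal R_W(z_1,z_2,z_3)|\le(S+1)\,2^{O(k)}$.

**Proof:** There are $S+1$ choices of $r^+$. There are $2^{O(k)}$ choices of the tree, the node types and the copied labels. Fix all of these.

Consider a coded node whose parent carries $z$. The balls of radius $3r$ around its possible labels are disjoint and lie within distance $23r$ of $z$. So the sum of $2^{-\text{price}}$ over its possible labels is at most 1. Summing from the leaves upwards, the sum of $2^{-\text{total price}}$ over all choices of coded labels is at most 1. Hence at most $2^{3k}$ choices have total price at most $3k$. ∎

The same count applies to partial choices made from the root downwards. The sketches can therefore be listed by backtracking, with overhead polynomial in $h$ and $k$.

For a dyadic interval $I\subseteq[N]$, put $I_2=I$. Let $I_1$ and $I_3$ be its left and right dyadic neighbours of the same length. A missing neighbour is replaced by $I$ itself.

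**Lemma 3.2:** Let $\phi:[N]\to\mathcal L$ have variation $\Lambda\le\Delta$. There are numbers $E(I)\ge0$, one for each dyadic interval, with
$$\sum_I\frac{E(I)}{|I|}=O\!\left(\frac{\log Nh}{k}\Lambda+Nr_0\right)\tag{3}$$
and the following property. Let $|I|=W$. Take any positions $x_i\in I_i$ and labels $z_i$ for $i=1,2,3$, and put $\xi=\max_i d(z_i,\phi(x_i))$. Then some $g\in\mathcal R_W(z_1,z_2,z_3)$ satisfies
$$\sum_{x\in I}d(\phi(x),g(x))\le E(I)+15W\xi.\tag{4}$$

**Proof:** Let $s(x)=\sum_{x'<x}d(\phi(x'),\phi(x'+1))$, so that $d(\phi(x),\phi(x'))\le|s(x)-s(x')|$.

For each scale $r\le2\Lambda$, a *piece* of scale $r$ is a non-empty set of the form
$$u=\{x: jr\le s(x)<(j+1)r\},\qquad j\in\mathbb Z.$$
Its *span* is the real interval $[jr,(j+1)r)$, which lies in $[0,3\Lambda]$. Pieces of different scales are regarded as distinct. Pieces are intervals, and those of scale $r$ refine those of scale $2r$. Write $u\preceq u'$ if $u\subseteq u'$ and the scale of $u$ is at most that of $u'$.

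Let $r_u$ be the scale of $u$ and $x_u$ its first position. Define
$$\beta_u=1+\log_2\frac{b(\phi(x_u),37r_u)}{b(\phi(x_u),3r_u)} .$$
This will bound the cost of coding $u$.

*Step 1: the total cost.* Fix a real $s\in[0,3\Lambda]$. Let $x$ minimize $|s(x)-s|$, and put $z=\phi(x)$. If $s$ lies in the span of $u$, then both $s(x_u)$ and $s(x)$ are within $r_u$ of $s$. So $d(z,\phi(x_u))\le2r_u$, and
$$\beta_u\le1+\log_2\frac{b(z,64r_u)}{b(z,r_u)} .$$
At most one piece of each scale has $s$ in its span. Over these pieces the logarithms telescope, so the $\beta_u$ sum to at most $S+1+6\log_2h$. Integrating over $s$ gives
$$\sum_u r_u\beta_u\le3\Lambda(S+1+6\log_2h).\tag{5}$$

*Step 2: pruning.* Define the *density* of a piece by
$$\rho_u=\sum_{u'\succeq u}\frac{\beta_{u'}}{|u'|}.$$
Say that $u$ is *kept at length $W$* if $\rho_u\le k/W$, and *dropped* otherwise. If $u$ is kept, so is every $u'\succeq u$.

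The sum of $1/W$ over the powers of two exceeding $k/\rho_u$ is at most $2\rho_u/k$. Therefore
$$\sum_W\frac1W\sum_{u\text{ dropped at }W}|u|r_u\ \le\ \frac2k\sum_u|u|r_u\rho_u\ =\ \frac2k\sum_{u'}\frac{\beta_{u'}}{|u'|}\sum_{u\preceq u'}|u|r_u\ \le\ \frac4k\sum_{u'}\beta_{u'}r_{u'}.\tag{6}$$
The last step holds because the pieces $u\preceq u'$ of any one scale partition $u'$.

Let $\lambda$ be the variation of $\phi$ on $\hat I=I_1\cup I_2\cup I_3$, and set
$$E(I)=15W\Big(\frac\lambda k+r_0\Big)+14\sum_{x\in I}\ \sum_{u\ni x\text{ dropped at }W}r_u .$$
For each $W$, the values of $\lambda$ sum to at most $3\Lambda$. There are fewer than $2N$ dyadic intervals. So (5) and (6) imply (3).

*Step 3: the sketch.* Put $r^-=\max(\xi,\lambda/k,r_0)$. If $\lambda\le r^-$, the constant word $z_2$ has error at most $2Wr^-$, and (4) holds.

Otherwise let $r^+$ be the least scale that is at least $\lambda$. Then $r^-<r^+<2\lambda$. At most $\log_2k+2\le2k$ scales lie in $[r^-,r^+]$, and the smallest of them is less than $2r^-$.

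Form a tree from the kept pieces that meet $I$ and have scale in $[r^-,r^+]$. Attach those of scale $r^+$ to a root labelled $z_2$. A piece containing some $x_i$ is copied, with label $z_i$. Any other piece $u$ is coded, with label $q_{r_u}(\phi(x_u))$. By (2) and $\xi\le r_u$, the label of each piece $u$ is within $7r_u$ of every value of $\phi$ on $u$. The label of the root is within $2r^+$ of every value of $\phi$ on $\hat I$.

A coded piece $u$ meets $I$ and avoids $x_1$ and $x_3$, so it lies in $\hat I$. Its parent's label is thus within $14r_u$ of $\phi(x_u)$, and within $20r_u$ of its own label. By (2), its price is at most $\beta_u-1$. Since all coded pieces are kept,
$$\sum_{u\text{ coded}}\beta_u=\sum_{x\in\hat I}\ \sum_{u\ni x\text{ coded}}\frac{\beta_u}{|u|}\le3W\cdot\frac kW=3k .$$
So there are at most $3k$ coded nodes, and their total price is at most $3k$. There are at most three copied nodes of each scale, hence at most $6k$ in all.

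For $x\in I$, let $\psi(x)$ be the label of the deepest node containing $x$, where the root contains all of $I$. Either this node has scale less than $2r^-$, or the next finer piece containing $x$ is dropped. In both cases
$$d(\phi(x),\psi(x))\le14r^-+14\sum_{u\ni x\text{ dropped at }W}r_u.\tag{7}$$

Split $I$ into $k'$ equal intervals. In each, choose a position $x$ minimizing the left side of (7), and attach a marker to the deepest node containing $x$. Order the children of every node by position. The result is a sketch with at most $1+3k+6k+k\le11k$ nodes.

By the triangle inequality, the error of its word exceeds that of $\psi$ by at most $W\lambda/k$. There is no excess when $k'=W$. Together with (7), this gives (4). ∎

We now build the dictionaries one dimension at a time. Divide $[W]^j$ into *cells*, which are cubes of side $W/k'$. Let $\mathcal A^0_W=\mathcal L$. An array on $[W]^{j-1}\times[W]$ belongs to $\mathcal A^j_W$ if it is constant on cells and there are $g_1,g_2,g_3\in\mathcal A^{j-1}_W$ such that its row through each $y\in[W]^{j-1}$ lies in
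$$\mathcal R_W(g_1(y),g_2(y),g_3(y)).$$
All constant arrays qualify. By Lemma 3.1,
$$\log|\mathcal A^j_W|\le3\log|\mathcal A^{j-1}_W|+k^{j-1}\,O(k+\log(S+1)).$$
Since $k^{m-1}\log(S+1)\le k^m+\log^m(S+1)$, we obtain $\log|\mathcal A^m_W|=O(k^m+\log Nh)$. The arrays can be listed within the corresponding time bound.

We claim that, with the dictionaries $\mathcal A^j_W$, every $f:[N]^j\to\mathcal L$ with $T(f)\le\Delta$ satisfies
$$\sum_J\frac{\operatorname{err}(f,J)}{W(J)}=O\!\left(\frac{\log Nh}kT(f)+N^jr_0\right).\tag{8}$$
For $j=0$ all errors are zero. For $j\ge1$, consider a dyadic cube $J=J'\times I$ of side $W$. Choose $x_i\in I_i$ to minimize $\operatorname{err}(f(\cdot,x_i),J')$, and let $g_i$ attain this error.

Apply Lemma 3.2 to each row $f(y,\cdot)$ with $y\in J'$, using $z_i=g_i(y)$. Write $E_y(I)$ for the resulting numbers. In each cell of $J'$, pick one row uniformly at random and use its word for the whole cell. Since each $g_i$ is constant on cells, this gives an array in $\mathcal A^j_W$.

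Replacing each row of $f$ by the chosen row of its cell has expected error at most $(W/k)\,T(f|_J)$. To see this, join any two points of a cell $C$ by changing their coordinates in order. Each edge of $C$ lies on at most $|C|W/k$ of these paths, and each path is used with probability $1/|C|$. Hence
$$\frac{\operatorname{err}(f,J)}W\le\sum_{y\in J'}\frac{E_y(I)}W+15\sum_{i=1}^3\sum_{x\in I_i}\frac{\operatorname{err}(f(\cdot,x),J')}W+\frac{T(f|_J)}k ,$$
where each minimum over $I_i$ has been bounded by the average.

Now sum over $J$. The first term is bounded by (3). In the second, each dyadic interval occurs three times as some $I_i$, so we can apply the induction hypothesis to the slices $f(\cdot,x)$. The third contributes at most $(1+\log_2N)T(f)/k$. This proves (8).

It remains to choose $\Delta$. If $T(f)=0$, then $f$ is constant and has no error. Otherwise, let $\Delta$ be the integer power of two with $T(f)\le\Delta<2T(f)$. Then $N^mr_0\le2T(f)/k$, so (8) gives (1).

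The variation $T(f)$ lies between the greatest edge length and $mN^m$ times that length. So only $O(h^2\log N)$ values of $\Delta$ can arise. Let $\mathcal D_W$ be the union of the sets $\mathcal A^m_W$ over these values. ∎

## 4 The LP-D Relaxation

### 4.1 Notation

Let $N/2$ be the least power of two that is at least $t$. Take the dictionaries of Theorem 1 with $m=D-1$.

For each *shift* $\tau\in[N/2]^D$, the cube $[N]^D-\tau$ contains $V$. Split it recursively into $2^D$ equal children, down to unit cubes. A *face* of a cube $K$ of side $W$ is the set of $W^{D-1}$ edges of $\mathbb Z^D$ that cross one of its $2D$ sides.

- A *state* of $K$ assigns an array of $\mathcal D_W$ to each face. It thus gives a label to every edge that has exactly one endpoint in $K$.
- For a unit cube $\{a\}$, we require the $D$ edges $(a,b)$ with lower endpoint $a$ to receive the same label. We call this label $\hat f(a)$.
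- For an edge $(a,b)$, let $g(a,b)$ be the label given to it by the unit cube $\{b\}$. This is the value that $b$ assumes for its neighbour $a$.
- A *configuration* gives a state to every cube of the dissection.

For a cube $K$ of side at least 2, the *family* of $K$ consists of $K$ and its children. An edge labelled by one member of the family is labelled by exactly two. Let $P_K$ be the sum, over these edges, of the distance between their two labels. The *penalty* of a configuration is $P=\sum_KP_K$.

**Lemma 4.1:** Every configuration satisfies $\sum_{(a,b)\in\mathcal E}d(\hat f(a),g(a,b))\le P$.

**Proof:** Let $K$ be the smallest cube containing both $a$ and $b$. Follow the label of $(a,b)$ from $\{a\}$ up to the child of $K$ containing $a$, across to the child containing $b$, and down to $\{b\}$. Each step is a term of $P$ belonging to this edge. Apply the triangle inequality and sum over the edges. ∎

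**Lemma 4.2:** There is a number $\eta=O(\ell/k)$ with the following property. For every labelling $f$ there are configurations, one for each shift, with $\hat f=f$ on $V$ and $g(a,b)=f(a)$ on $\mathcal E$, whose average penalty is at most $\eta\,T(f)$.

**Proof:** Extend $f$ to $\bar f:\mathbb Z^D\to\mathcal L$ by folding each coordinate according to the periodic pattern $0,1,\dots,t-1,t-1,\dots,1,0$.

Give each face $F$ a dictionary array closest to the values of $\bar f$ at the lower endpoints of its edges. Make the same choice on both sides of the face, and call the error $\operatorname{err}(F)$. Unit faces have no error, and siblings agree on their common faces. A face belongs to at most two cubes, and each cube belongs to at most two families. So
$$P\le4\sum_F\operatorname{err}(F).$$

Fix an axis $i$ and all coordinates of $\tau$ other than $\tau_i$. This fixes the dyadic cubes in each layer $\{a:a_i=c\}$. Faces of side $W$ run from layer $c$ to layer $c+1$ only if $W$ divides $c+1+\tau_i$. For uniform $\tau_i$, this has probability at most $2/W$. By Theorem 1, the expected error of the faces crossing axis $i$ is at most $O(\ell/k)$ times the sum of the variations of the layers.

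The relevant parts of these layers lie in $[-N/2,N)^D$, a cube of side less than $6t$. The variation of $\bar f$ on this cube is at most $7^DT(f)$. Summing over the axes completes the proof. ∎

### 4.2 The Constraints

LP-D has the variables $y$ and the objective $Q(y)$ of LP-S. For every shift $\tau$ and every cube $K$ of side at least 2, it also has a distribution $\mu_{\tau,K}$ on the joint states of the family of $K$. In addition to the constraints of LP-S, it requires the following.

- For each shift, two families that share a cube give the same distribution to its state.
- For each shift, $\hat f(a)$ has distribution $y_a$ for all $a\in V$, and $(g(a,b),\hat f(b))$ has distribution $y_{ab}$ for all $(a,b)\in\mathcal E$.
- The average penalty is small:
$$\frac1{(N/2)^D}\sum_\tau\sum_K\mathbb E_{\mu_{\tau,K}}[P_K]\le\eta\,T(y).\tag{9}$$

The first group consists of the usual junction tree constraints [27]. All the constraints are linear, and they depend only on the lattice, the metric and $k$.

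Call the pairwise potentials *$w$-Lipschitz* if changing one argument from $i$ to $i'$ changes $\theta_{ab}$ by at most $w\,d(i,i')$.

**Theorem 2:** For every power of two $k$, LP-D is a relaxation that dominates LP-S. Its size and construction time are $2^{O(k^{D-1}+\ell)}$. For arbitrary real unary potentials and $w$-Lipschitz pairwise potentials, the following hold with $\eta=O(\ell/k)$.

(i) Any feasible solution can be rounded to a labelling $\hat f$ with $\mathbb E\,Q(\hat f)\le Q(y)+\eta w\,T(y)$.

(ii) A deterministic algorithm finds, in time $2^{O(k^{D-1}+\ell)}$, a labelling of energy at most $\min_f\big(Q(f)+\eta w\,T(f)\big)$.

**Proof:** By Lemma 4.2, every labelling gives a feasible solution with the same energy. So LP-D is a relaxation. It dominates LP-S because it includes all the constraints of LP-S. There are $n^{O(1)}$ families, each with a bounded number of faces, so the size bound follows from Theorem 1.

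For (i), choose $\tau$ uniformly and sample the family of the root. Then work downwards, sampling the children of each cube $K$ from $\mu_{\tau,K}$ conditioned on the state of $K$. By consistency, every family has distribution $\mu_{\tau,K}$. The Lipschitz property and Lemma 4.1 give
$$Q(\hat f)\le\sum_{a\in V}\theta_a(\hat f(a))+\sum_{(a,b)\in\mathcal E}\theta_{ab}(g(a,b),\hat f(b))+wP.\tag{10}$$
The two sums together have expectation $Q(y)$, and (9) bounds the expectation of $P$.

For (ii), minimize the right side of (10) by dynamic programming over the dissection, once for each shift. Return the best result. By Lemma 4.2, its value is at most $Q(f)+\eta wT(f)$ for every $f$. ∎

**Corollary 1:** For metric CRFs with weight ratio $\kappa$ and every $\delta\in(0,1]$, LP-D achieves gap and multiplicative bound at most
$$1+\delta\,\ell^{(D-2)/(D-1)}$$
with size $(nh)^{O((\kappa/\delta)^{D-1})}$. A deterministic algorithm achieves the same bound in time of the same form. In particular, for $D=2$ and bounded $\kappa$ there is a polynomial time approximation scheme.

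**Proof:** The potentials are $\kappa$-Lipschitz, and $T\le Q$. So Theorem 2 gives the bound $1+\kappa\eta$. Take $k=\Theta(\kappa\,\ell^{1/(D-1)}/\delta)$ with a sufficiently large constant. ∎

Taking $k=\Theta(\kappa\ell/\varepsilon)$ instead gives the bound $1+\varepsilon$ in time $2^{O((\kappa\ell/\varepsilon)^{D-1})}$, for every $\varepsilon\in(0,1]$.

### 4.3 Other Potentials and Neighbourhoods

**Truncated quadratic potentials:** Take integer labels, non-negative unary potentials, and
$$\theta_{ab}(i,j)=w(a,b)\min((i-j)^2,M),\qquad M\ge1,\quad 1\le w(a,b)\le\kappa .$$
These potentials are $2\kappa\sqrt M$-Lipschitz for the metric $\min(|i-j|,\sqrt M)$, and again $T\le Q$. For $D=2$, LP-D therefore has bound $1+\varepsilon$ with size $(nh)^{O(\kappa\sqrt M/\varepsilon)}$.

**Larger neighbourhoods and cliques:** Fix $R$, and let $\Omega=\{0,\dots,R\}^D$. Suppose that the energy consists of unary terms and one term $\psi_a$ for each $a\in V$. Suppose that $\psi_a$ depends on the labels in $(a+\Omega)\cap V$ and is $w$-Lipschitz in each of them. Then Theorem 2(ii) still holds, with constants depending on $R$.

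To see this, give each variable a tuple $F(a)\in\mathcal L^\Omega$, and use the sum metric on tuples. Treat $\theta_a(F(a)_0)+\psi_a(F(a))$ as a unary potential. For an edge with $b=a+e_i$, use the pairwise potential
$$w|\Omega|\sum_{o\in\Omega:\,o_i\ge1}d\big(F(a)_o,\,F(b)_{o-e_i}\big).$$
When $a+o\in V$, the distance from $F(a)_o$ to $F(a+o)_0$ is at most a sum of these distances along a monotone path. Each distance is used for at most $|\Omega|$ pairs $(a,o)$. So the new energy of $F$ is at least the original energy of $a\mapsto F(a)_0$.

Conversely, the labelling $F(a)_o=\bar f(a+o)$ has energy $Q(f)$ and variation at most $2^D|\Omega|\,T(f)$. Theorem 2(ii) now applies to the new CRF. In particular, the approximation scheme extends to 8-connected images with bounded weight ratio.

## 5 LP-D vs. SOCP and SDP

### 5.1 From Formulas to CRFs

Fix $B\ge3$. From now on, constants may also depend on $B$. Let $\Phi$ be a 3-CNF formula with at most $k^{D-1}$ variables and at most $k^{D-1}$ clauses, where $k\ge2$ is any integer. Assume that each variable occurs in at least one and at most $B$ clauses. Let $u(\Phi)$ be the least number of clauses violated by an assignment.

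**Lemma 5.1:** Let $B'=3(2D-3)B$. In polynomial time, one can give each variable $v$ a connected set $Z_v\subseteq[k]^D$ and each clause its own site of $[k]^D$, such that:

- the site of a clause lies in $Z_v$ for each of its variables $v$;
- every site lies in at most $B'$ of the sets $Z_v$.

**Proof:** We first recall a routing argument [4]. Every permutation of $[k]^m$ is a product of $2m-1$ permutations that each change only one coordinate. Indeed, join the first $m-1$ coordinates of each point to those of its image. This gives a $k$-regular bipartite multigraph, which splits into $k$ perfect matchings. Change the last coordinate of each point to the index of its matching, apply induction within each matching, and then correct the last coordinate.

Place the variables at distinct sites of $[k]^{D-1}\times\{0\}$, and do the same for the clauses. The incidence graph splits into $B$ matchings. Extend each to a permutation of $[k]^{D-1}$, and factor it as above.

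For a factor that changes coordinate $i$, route each point $p$ up to height $p_i$, along axis $i$ to its new position, and back down. Each site lies on at most three routes of this factor. Let $Z_v$ be the union of the routes from $v$ to its clauses. ∎

We now superimpose $L\ge1$ copies of this layout at different scales, in such a way that they share one base cost.

Let $t=k2^L$. For $j\in[L]$, the *site of $a\in V$ at scale $j$* is $\lfloor a/2^j\rfloor\bmod k$, computed coordinatewise. Let $U_{j,v}$ be the set of points whose site at scale $j$ lies in $Z_v$. Define the 1-Lipschitz function
$$\phi_{j,v}(a)=\max\big(0,\ 2^j-\operatorname{dist}_\infty(a,U_{j,v})\big).$$
Let $\sigma=(\sigma_0,\dots,\sigma_{L-1})$ be a list of $\pm1$ assignments to the variables of $\Phi$. The labels are the vectors
$$\lambda(a,\sigma)=\Big(a,\ \big(\sigma_j(v)\,\phi_{j,v}(a)\big)_{j,v}\Big),$$
over all $a$ and $\sigma$. The metric is given by the maximum norm. All distances are at most $t$, and all edge weights are 1.

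The label $\lambda(a,\sigma)$ *fails at scale $j$* if the site of $a$ at that scale holds a clause that $\sigma_j$ violates. This can be read off from the label. The unary potential of $\lambda(a,\sigma)$ at a variable $a'$ is
$$\big(t^2|\mathcal E|+1\big)\cdot\big(\mathbf 1[a\ne a']+\text{number of scales at which it fails}\big).$$
Every variable has a label of unary potential zero. So an optimal labelling uses only such labels.

**Lemma 5.2:** This CRF has $\ell=O(L+\log k)$ and can be built in time $2^{O(L+\log k)}$. Moreover:

(i) For every $\sigma$, all edges have length 1 under the labelling $a\mapsto\lambda(a,\sigma)$.

(ii) If a labelling has zero unary energy, then for each $j\in[L]$ at least $\dfrac{(t/k)^D\,u(\Phi)}{BB'\,2^j}$ edges have length at least $2^{j+1}$.

(iii) The minimum energy is $|\mathcal E|$ if $\Phi$ is satisfiable. In general it is at least
$$\Big(1+\frac{L\,u(\Phi)}{DBB'k^D}\Big)|\mathcal E|.\tag{11}$$

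**Proof:** For fixed $a$ and $j$, at most $3^DB'$ of the numbers $\phi_{j,v}(a)$ are non-zero. Hence $h\le t^D2^{3^DB'L}$, which gives the size and time bounds. Part (i) holds because the functions $\phi_{j,v}$ are 1-Lipschitz.

For (ii), partition $V$ into $(t/k)^D$ *probes*. A probe is a set $o+2^j[k]^D$, where each coordinate of $o$ is less than $2^j$ modulo $k2^j$. It contains one point for each site.

Fix a probe. At its points with sites in $Z_v$, coordinate $(j,v)$ of the label is $\pm2^j$. Call $v$ *torn* if both signs occur. The variables that are not torn receive well-defined values, and these satisfy every clause that has no torn variable. So at least $u(\Phi)/B$ variables are torn.

Since $Z_v$ is connected, a torn variable $v$ has opposite signs at two adjacent sites of $Z_v$. The straight segment between the two corresponding probe points lies in $U_{j,v}$. It therefore contains an edge of length at least $2^{j+1}$. One segment accounts for at most $B'$ variables. Over all probes, an edge lies on at most $2^j$ segments. This proves (ii).

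For (iii), note that every edge of a labelling with zero unary energy has length $x\ge1$, and that
$$x\ge1+\sum_{j\ge0:\ 2^{j+1}\le x}2^j .$$
Summing over the edges and using (ii) gives energy at least $|\mathcal E|+L(t/k)^Du(\Phi)/(BB')$. Since $|\mathcal E|\le Dt^D$, this implies (11). If $\Phi$ is satisfiable, apply (i) with a satisfying assignment at every scale. ∎

### 5.2 The Gap

**Theorem 3:** For every $D\ge2$ there is $c>0$ with the following property. For every $r\ge3$, there are arbitrarily large metric CRFs with unit weights on which level $r$ of the Lasserre hierarchy has gap at least
$$1+\frac{c\,\ell}{r^{1/(D-1)}}.$$

**Proof:** We use the following theorem of Schoenebeck [25] (see also Grigoriev [14]). Consider a random 3-CNF formula with $\nu$ variables and a fixed number of clauses per variable. With high probability, there is a linear functional on the polynomials over $\{\pm1\}^\nu$, up to degree $\Omega(\nu)$, with three properties. It maps 1 to 1. It is non-negative on squares. It vanishes on the indicator that a given clause is violated.

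If the number of clauses per variable is a large constant, then with high probability every assignment violates a tenth of the clauses. Delete the clauses containing a variable with more than $B$ occurrences. For large $B$, with probability at least one half, this removes at most a twentieth of the clauses. So for all large $k$ there is a formula $\Phi$ as in section 5.1 for which both $u(\Phi)$ and the degree of the functional are $\Omega(k^{D-1})$.

Choose $k=O(r^{1/(D-1)})$ so that this degree is at least $2\cdot3^DB'r$. Build the CRF with any $L\ge\log_2k$, so that $\ell=O(L)$.

Take the tensor product of $L$ copies of the functional, one for each $\sigma_j$. Its moment matrix is a Kronecker product of positive semidefinite matrices. It is therefore non-negative on squares of polynomials that have degree at most $3^DB'r$ in each $\sigma_j$.

Now substitute $f(a)=\lambda(a,\sigma)$. A function of $r$ lattice variables becomes such a polynomial, so we obtain a feasible solution of level $r$. Its unary energy is zero. Its pairwise energy is $|\mathcal E|$, by Lemma 5.2(i). By (11), the gap is at least $1+\Omega(L/k)$. ∎

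With $r=3$, this shows that every relaxation of [18] has gap $\Omega(\ell)$ on these CRFs, however its cone constraints are chosen from the SDP constraint. This matches the $O(\log h)$ bound that LP-S already has. For $D=2$, LP-D has gap at most $1+\delta$ on the same CRFs.

## 6 LP-D vs. Arbitrary Algorithms

**Theorem 4:** Assume Gap-ETH. For every $D\ge2$ there are $c,\delta_0>0$ such that the following hold for each $\delta\in(0,\delta_0)$, even for metric CRFs with unit weights.

(i) No algorithm has multiplicative bound $1+\delta\,\ell^{(D-2)/(D-1)}$ and running time $O\big((nh)^{c/\delta^{D-1}}\big)$.

(ii) No algorithm has multiplicative bound $1+\delta$ and running time $O\big(2^{c(\ell/\delta)^{D-1}}\big)$.

The statements cover randomized algorithms if the hypothesis is assumed for them.

**Proof:** Take a formula as in Gap-ETH, and put $k=\lceil\nu^{1/(D-1)}\rceil$. By Lemma 5.2, there are constants $c_1>0$ and $c_2\ge1$ such that the following hold for all $L\ge\log_2k$. The CRF has $\ell\le c_2L$. Its minimum energy is $|\mathcal E|$ in the satisfiable case, and at least $(1+c_1L/k)|\mathcal E|$ in the other case.

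An algorithm with bound $1+c_1L/(2k)$ therefore distinguishes the two cases. Since every labelling has energy at least $|\mathcal E|$, a randomized algorithm does so with constant probability, by Markov's inequality.

For (i), take $L=\lceil(2c_2\delta k/c_1)^{D-1}\rceil$. This is at least $\log_2k$ for large $\nu$, and
$$\delta\,\ell^{(D-2)/(D-1)}\le\frac{\delta c_2L}{L^{1/(D-1)}}\le\frac{c_1L}{2k}.$$
Building the CRF takes time $2^{O(\delta^{D-1}\nu)}$, and running the algorithm takes time $2^{O(c\nu)}$. For small $c$ and $\delta_0$, this contradicts Gap-ETH.

For (ii), take $L=\lceil2\delta k/c_1\rceil$. The two times are now $2^{O(\delta k)}$ and $2^{O(c\nu)}$, which gives the same contradiction. ∎

Both parts match section 4.2 up to the constant in the exponent. In particular, under Gap-ETH, no polynomial time algorithm has bound $o(\sqrt{\log nh})$ on three-dimensional lattices.

A constant bound for $D\ge3$ is already excluded by the ordinary Exponential Time Hypothesis. With sparsification [15] and quasilinear PCPs [10], that hypothesis rules out time $2^{O(\nu^{3/4})}$ for the gap problem. It then suffices to take $L=\lceil\nu^{3/4}\rceil$ above.

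Finally, the triangle inequality cannot be dropped, even in two dimensions.

**Theorem 5:** For every $D\ge2$ there is $c>0$ such that achieving multiplicative bound $(nh)^c$ is NP-hard for lattice CRFs with $\theta_a\ge0$ and $\theta_{ab}(i,j)=d(i,j)^2$, where the metric $d$ is part of the input.

**Proof:** Satisfiability of 3-CNF formulas is NP-hard for $B=4$ [26]. Use the construction of section 5.1 with $L=\lceil2D\log_2k\rceil$ and squared distances. It has size $k^{O(1)}$, and its optimal labellings still have zero unary energy.

A satisfiable formula gives energy $|\mathcal E|$. For an unsatisfiable formula, Lemma 5.2(ii) with $j=L-1$ gives energy $\Omega(2^Lt^D/k^D)=\Omega(k^D)\,|\mathcal E|$. ∎

## 7 Discussion

For metric CRFs on lattices with bounded weight ratio, the dimension determines what can be achieved in polynomial time. In two dimensions there is an approximation scheme. Under Gap-ETH, the threshold in dimension $D\ge3$ is $(\log nh)^{(D-2)/(D-1)}$. A linear program attains these bounds, whereas every fixed level of the Lasserre hierarchy keeps a logarithmic gap. This strengthens the message of [18] that the choice of constraints matters more than the choice of cone.

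The results have three limitations. First, the exponent grows with $\kappa$, so we do not obtain an approximation scheme for all metrics on planar graphs with arbitrary weights. Second, the lower bounds use specially constructed metrics, and do not settle the Potts or truncated linear models in three dimensions. Third, the constants in the dictionary sizes are too large for direct use. It would be interesting to know whether much smaller dictionaries suffice for the labellings that arise from real images.
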